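# Single source unsplittable flows with few reroutings

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unsplittable flow serves every demand along one path from a common source. Dinitz, Garg, and Goemans showed that demands which fit fractionally into arc capacities $u$ can be routed unsplittably with load at most $u+d_{\max}$. Morell and Skutella reproved this by rerouting one commodity at a time and conjectured that polynomially many of their upper bound preserving steps suffice. We disprove this conjecture. Our main result is that, with additional capacity and simultaneous path changes, very few reroutings are needed, even if commodities arrive and depart online. Suppose that the commodities present at any time fit fractionally into $u$ and number at most $k$. For unit demands and integral capacities, we maintain load at most $2u$ with $O(\log^2k)$ reroutings per arrival, amortized and in expectation. The factor 2 is best possible. For arbitrary demands, we maintain load $O(\log\log k)\,u+O(d_{\max})$ in digraphs and $O(u+d_{\max})$ in undirected graphs, while the expected rerouted demand is $O(\log^2k)$ times the demand that has arrived. These algorithms assume an oblivious adversary. Deterministically, we achieve load $(1+\varepsilon)u+O(\log k)\,d_{\max}$, with $O(\varepsilon^{-1}\log^2k)$ in place of $O(\log^2k)$.

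**Keywords** Network flow · Unsplittable flow · Rerouting · Online algorithm

**Mathematics Subject Classification** 90C27 · 68W27

## 1 Introduction

A network flow is easily adapted to an additional unit of demand, since one augmenting path does the job. If every commodity owns a path, however, this single augmentation may change the paths of all commodities. We study how much rerouting is necessary to obtain a good unsplittable flow, and to keep it while the demands change.

### 1.1 Problem setting and notation

We are given a digraph $D=(V,A)$, possibly with cycles, a source $s$, and capacities $u\in\mathbb R^A_{\ge0}$. A *commodity* $i$ has a destination $t_i\ne s$ and a demand $d_i\in(0,d_{\max}]$. A set $S$ of commodities is *feasible for $u$* if some fractional flow $x\le u$ sends $d_i$ units from $s$ to $t_i$ for all $i\in S$ simultaneously. Inequalities, maxima, and rounding of vectors are meant arc-wise.

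A *routing*, or *unsplittable flow*, for $S$ consists of one $s$-$t_i$-path $P_i$ for each $i\in S$. Its *load* is $y=\sum_{i\in S}d_i\chi^{P_i}$, where $\chi^P$ is the incidence vector of $P$. The first part of the following theorem is the integrality of network flows. The second is due to Dinitz, Garg, and Goemans [6].

**Theorem 1** *Let $S$ be feasible for $u$. If all demands are 1 and $u$ is integral, a routing with load $y\le u$ can be computed in polynomial time. In general, a routing with load $y\le u+d_{\max}$ can be computed in polynomial time.*

### 1.2 Unsplittable flows under arrivals and departures

In the *dynamic problem*, the network is initially empty, and commodities arrive and depart one by one. We are promised that the set of commodities present is always feasible for $u$ and has at most $k$ elements, where $k\ge4$. An algorithm knows $D$, $u$, $k$, and $d_{\max}$, but nothing about future arrivals or departures. After each update it must have a routing of the commodities present.

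Any change to the path of a commodity is a *rerouting*, and several commodities may be rerouted at once. The algorithm has *migration factor* $\beta$ if, at all times, the total demand of the reroutings so far is at most $\beta$ times the total demand that has arrived so far. This is an amortized form of the notion in [14]. For unit demands, $\beta$ is the amortized number of reroutings per arrival.

For randomized algorithms, the update sequence is fixed in advance, that is, the adversary is *oblivious*. Our bounds on the load then hold with certainty, and those on the migration factor hold in expectation.

### 1.3 Related literature

The study of single source unsplittable flows goes back to Kleinberg [9]. Morell and Skutella [12] gave a proof of the Dinitz–Garg–Goemans Theorem that repairs an arbitrary routing by *upper bound preserving (UBP) augmentation steps*, each of which reroutes one commodity. They bound the number of steps by $O((k+2)^{n-1})$ for $n$ nodes and $k$ commodities, and conjecture that a sequence of polynomial length always exists. A different conjecture of theirs, on simultaneous lower and upper bounds, was recently refuted by Bérczi et al. [5].

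Without rerouting, the dynamic problem has no good solution, even in the two-layer networks that model the assignment of jobs to machines. There the load can be forced to exceed the optimum by a factor $\Omega(\log n)$ through arrivals alone [3], and by a factor $\Omega(\sqrt n)$ if departures occur [2]. With rerouting, this special case is much better understood. Westbrook [15] obtains a constant factor with logarithmically many reassignments for unit jobs that arrive and depart. For arrivals only, see Gupta, Kumar, and Stein [7] and Krishnaswamy, Li, and Suriyanarayana [11]. We do not improve these results on two-layer networks.

For general networks, Awerbuch et al. [1] stay within a factor $O(\log n)$ of the optimal congestion with $O(\log n)$ reroutings per commodity, even for many sources. For a single source and unit demands, the factors $2+\varepsilon$ and $1+\varepsilon$ are obtained in [7] and [11], the latter for fractional flows. These two results do not allow departures. Moreover, they count changes of arc flows and bound them in terms of the total length of the paths in an optimal solution, which may be of order $n$ per commodity. We know of no published algorithm for general networks that combines a sublogarithmic factor with polylogarithmically many rerouted paths.

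### 1.4 Contribution and outline

Section 2 refutes the conjecture on UBP augmentation steps.

**Theorem 2** *For every $m\ge1$ there are an acyclic digraph with $10m+6$ nodes, $m+3$ commodities with demands in $\{1,2,4,\dots,2^m\}$, a flow $x$, and an initial routing, such that at least $2^m$ UBP augmentation steps are needed to reach a load $y\le x+d_{\max}$.*

The rest of the paper treats the dynamic problem. None of the following bounds depends on the size of the network or on the length of the update sequence. All algorithms take polynomial time per update. After preparations in Sect. 3, we prove our central result in Sect. 4.

**Theorem 3** *For unit demands and integral capacities, a randomized algorithm maintains a routing with load $y\le2u$ and expected migration factor $O(\log^2k)$ against an oblivious adversary.*

With any factor below 2, the migration factor must be $\Omega(k)$; see Proposition 1. Section 5 turns to arbitrary demands.

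**Theorem 4** *For every $\varepsilon\in(0,1]$, a deterministic algorithm maintains a routing with load $y\le(1+\varepsilon)u+O(\log k)\,d_{\max}$ and migration factor $O(\varepsilon^{-1}\log^2k)$.*

**Theorem 5** *Against an oblivious adversary, a routing can be maintained with expected migration factor $O(\log^2k)$ and load*

(a) $y\le O(\log\log k)\,u+O(d_{\max})$ *in every digraph;*

(b) $y\le10u+25d_{\max}$ *if some walk from $s$ visits all nodes without repeating an arc.*

Part (b) covers connected undirected graphs, at the cost of another factor 2: replace each edge by two opposite arcs and walk around a spanning tree. Under the common assumption $d_{\max}\le\min_au_a$, the capacities are thus exceeded by a factor $O(\log\log k)$ in digraphs and by a constant factor in undirected graphs.

Several ingredients are borrowed. The schedule of updates follows the logarithmic method of Bentley and Saxe [4], and granting a little more room on each level is the idea behind the sparse tables of Itai, Konheim, and Rodeh [8]. The insertion procedures were inspired by Pym's linkage theorem [13] and by the cut argument in [12]. Size classes [10] and the grouping of destinations along a spanning tree [9] are standard. The main new idea is to route every commodity twice and to let a random label decide which of its two paths is real. An insertion that runs into old paths then soon meets one that it may simply discard.

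### 1.5 Preliminaries

All nodes are assumed to be reachable from $s$, and logarithms are binary. For a set $K$ of commodities, $d(K)$ is its total demand, and $d(K,W)$ is the total demand of its members with destination in $W\subseteq V$. By the max-flow min-cut theorem, $K$ is feasible for $r\in\mathbb R^A_{\ge0}$ if and only if

$$d(K,W)\le r(\delta^{\rm in}(W))\qquad\text{for all }W\subseteq V\setminus\{s\},\tag{1}$$

where $\delta^{\rm in}(W)$ is the set of arcs entering $W$. In particular, subsets of feasible sets are feasible.

## 2 An exponential lower bound for UBP augmentation

We recall the definition from [12]. Given a flow $x$ satisfying the demands and a routing with load $y$, call an arc *open* if $y_a\le x_a$, and *closed* otherwise. A UBP augmentation step chooses a commodity $i$, a node $v$ on $P_i$, and an $s$-$v$-path $Q$ of open arcs. It replaces the part of $P_i$ from $s$ to $v$ by $Q$. We call $v$ the *endpoint* of the step.

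*Proof of Theorem 2* A *gadget* from $v$ to $w$ has four further nodes $p_1,p_2,q_1,q_2$. For $\alpha,\beta\in\{1,2\}$, it has *outer arcs* $(v,p_\alpha)$ and $(q_\beta,w)$, and *inner arcs* $(p_\alpha,q_\beta)$.

For $j=0,\dots,m$, commodity $j$ has demand $2^j$ and destination $t_j$. Write $t_{m+1}:=s$. For $j=1,\dots,m$, *stage $j$* consists of two gadgets in series, leading from $t_{j+1}$ to $t_j$. In stage $j$, let

$$x_a=2^j-\tfrac14\ \text{ on outer arcs},\qquad x_a=2^{j-1}-\tfrac18\ \text{ on inner arcs}.$$

Stage $j$ thus carries the demands of commodities $0,\dots,j$ and an extra half unit. Two *special* commodities have demand $M:=2^m=d_{\max}$ and destinations $b_1$ and $b_2$. There are two more nodes $z,z'$, and the remaining arcs are as follows.

| arc | $(t_1,t_0)$ | $(t_0,z)$ | $(s,z)$ | $(z,b_1)$ | $(z,z')$, $(z',b_1)$ | $(b_1,b_2)$ |
|---|---|---|---|---|---|---|
| $x$ | $3/2$ | $1/2$ | $2M-1/2$ | $M/2$ | $3M/2$ | $M$ |

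The flow $x$ satisfies all demands. Initially, both special commodities use $(s,z)$ and $(z,b_1)$. In each gadget of stage $j$, commodity $j$ visits $p_1,q_1$, and commodities $0,\dots,j-1$ visit $p_2,q_2$.

Call a gadget of stage $j$ *blocked* if commodities $j$ and $j-1$ share none of the nodes $p_1,p_2,q_1,q_2$. All gadgets are blocked at the start. We need two properties.

(B1) *A blocked gadget of stage $j$ has no open $v$-$w$-path. It stays blocked until commodity $j$ is rerouted with endpoint $q_1$ or $q_2$ of this gadget.*

By symmetry, let commodity $j$ visit $p_1,q_1$. It closes $(v,p_1)$ and $(q_1,w)$, while commodity $j-1$ closes $(p_2,q_2)$. Hence no open path leads from $v$ to $q_2$ or $w$. A step with endpoint $p_1$, $p_2$, or an earlier node changes nothing within the gadget. Only the endpoint $q_1$ remains, and it is not on the path of commodity $j-1$.

(B2) *If commodity $j-1$ is rerouted along a path $Q$ that traverses a gadget of stage $j$, then this gadget is blocked afterwards.*

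This holds because $Q$ avoids the two outer arcs that commodity $j$ closes.

The initial load on $(z,b_1)$ is $2M>M/2+d_{\max}$. Any successful sequence therefore contains a step with endpoint in $\{z,z',b_1,b_2\}$. Let $\sigma$ be the first one, and disregard all later steps. Until $\sigma$, the special commodities keep $(s,z)$ closed, so the path $Q$ of $\sigma$ traverses all gadgets.

Let $n_j$ be the number of steps that reroute commodity $j$ and end at a node $q_1$ or $q_2$ of stage $j$. Both gadgets of stage 1 must be unblocked before $\sigma$, so $n_1\ge2$ by (B1). For $j\ge2$, each step counted by $n_{j-1}$ traverses both gadgets of stage $j$. These gadgets are blocked at the start and, by (B2), after each such step. By (B1), each such step is therefore preceded by two new steps counted by $n_j$. Thus $n_j\ge2n_{j-1}$, and $n_m\ge2^m$. □

The instance has encoding length $O(m^2)$, so the number of steps is not polynomial in the input size.

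## 3 Inserting commodities into a routing

From now on, several commodities may be rerouted at once. We first describe how to find old paths that are in the way, and then when insertions are carried out.

### 3.1 Deficiency and core

For a set $K$ of commodities and $r\in\mathbb R^A_{\ge0}$, the *deficiency* is

$$\operatorname{def}(K,r):=\max_{W\subseteq V\setminus\{s\}}g(W),\qquad g(W):=d(K,W)-r(\delta^{\rm in}(W)).$$

It lies between $0$ and $d(K)$. By (1), it vanishes exactly if $K$ is feasible for $r$. As $g$ is supermodular, the intersection of all maximizers is itself a maximizer. We call it the *core* of $(K,r)$. It can be found by a minimum cut computation.

**Lemma 1** *Let $r$ and all demands be integral.*

(i) *If $i\notin K$ and $P$ is an $s$-$t_i$-path, then $\operatorname{def}(K\cup\{i\},r+d_i\chi^P)\le\operatorname{def}(K,r)$.*

(ii) *If a path $P$ starts at $s$ and visits the core, then $\operatorname{def}(K,r+\chi^P)\le\operatorname{def}(K,r)-1$.*

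(iii) *Let $K$ be feasible for $u$ and $\operatorname{def}(K,r)>0$. If $r+y\ge u$ for the load $y$ of some routing, then a path of this routing visits the core.*

*Proof* (i) The demand in $W$ grows only if $t_i\in W$, and then $P$ has an arc in $\delta^{\rm in}(W)$.

(ii) Every maximizer contains the core but not $s$. It is therefore entered by $P$, and its value drops by at least 1. By integrality, every other set already has value at most $\operatorname{def}(K,r)-1$.

(iii) If no path visits the core $W$, then $r\ge u$ on $\delta^{\rm in}(W)$. Now (1) gives $g(W)\le0$, a contradiction. □

### 3.2 Snapshots

Number the commodities $1,2,\dots$ in order of arrival. Let $S_\tau$ be the set present right after arrival $\tau$, let $S_0:=\varnothing$, and let $\Delta_T:=d_1+\dots+d_T$.

Fix an integer $h\ge1$. The *level* $\nu(\tau)$ of a time $\tau\ge1$ is the largest $j\le h$ such that $2^j$ divides $\tau$. If $\nu(\tau)<h$, we call $\tau$ *ordinary* and define its *parent* and its *new commodities* by

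$$\pi(\tau):=\tau-2^{\nu(\tau)},\qquad N_\tau:=S_\tau\setminus S_{\pi(\tau)}.$$

The parent is 0 or has a higher level. Following parents therefore leads, within $h$ steps, to time 0 or to a time of level $h$.

At time $\tau$ we compute a *snapshot* $R_\tau$, which is a routing of a subset of $S_\tau$. The snapshot $R_0$ is empty.

- If $\nu(\tau)=h$, we route all of $S_\tau$ from scratch, using a deterministic algorithm for Theorem 1.
- If $\tau$ is ordinary, we take $R_{\pi(\tau)}$, delete the commodities that have departed, and add $N_\tau$ by an *insertion procedure*. This procedure *touches* a set $J_\tau$ of old commodities, which it may reroute or discard. All other old commodities keep their paths.

Nothing is recomputed at a departure. Let $C_\tau$ be the set of commodities that occur in both $R_{\tau-1}$ and $R_\tau$, with different paths.

**Lemma 2** *For every $T$, with $\sum'$ ranging over the ordinary times $\tau\le T$,*

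$$\sum\nolimits'd(N_\tau)\le h\Delta_T\qquad\text{and}\qquad\sum_{\tau\le T}d(C_\tau)\le2\sum\nolimits'd(N_\tau\cup J_\tau)+\frac{Tk\,d_{\max}}{2^h}.$$

*Proof* The intervals $(\pi(\tau),\tau]$ of ordinary times of the same level are disjoint. Each commodity thus lies in at most $h$ of the sets $N_\tau$, which proves the first inequality.

At most $T/2^h$ times have level $h$, and they account for the last term. Let $\tau$ have level $j<h$. For $0\le\ell<j$, the time $\tau-2^\ell$ has level $\ell$ and parent $\tau-2^{\ell+1}$. So $R_{\tau-1}$ arises from $R_{\pi(\tau)}$ through the insertions at these $j$ times, while $R_\tau$ arises from $R_{\pi(\tau)}$ through the insertion at time $\tau$. Every member of $C_\tau$ therefore lies in $N_\sigma\cup J_\sigma$ for one of these $j+1$ times $\sigma$. A given $\sigma$ is charged in this way only by $\tau=\sigma$ and by $\tau=\sigma+2^{\nu(\sigma)}$. □

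## 4 Maintaining a routing of unit demands

Let all demands be 1, let $u$ be integral, and set $h:=\lceil\log k\rceil$. On arrival, commodity $i$ draws a *label* $(c_i,\ell_i)$ from $\{1,2\}\times\{0,\dots,h-1\}$, uniformly and independently.

We maintain two sequences of snapshots $R^c_\tau$, for $c\in\{1,2\}$. At an ordinary time $\tau$, sequence $c$ uses Algorithm 1 with *key* $(c,\nu(\tau))$ as its insertion procedure.

> **Algorithm 1**
>
> **Input:** routing $(P_i)_{i\in F}$ with load $y\le u$; new commodities $N$ such that $F\cup N$ is feasible for $u$; key $\kappa$.
>
> 1. Set $K:=N$ and $r:=u-y$.
> 2. While $\operatorname{def}(K,r)>0$:
>    - let $i$ be the first commodity in $F$ whose path visits the core of $(K,r)$;
>    - remove $i$ from $F$ and set $r:=r+\chi^{P_i}$;
>    - if the label of $i$ equals $\kappa$, discard $i$; otherwise add $i$ to $K$.
> 3. Route $K$ with load at most $r$. Return this routing together with $(P_i)_{i\in F}$.

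The touched commodities are those removed from $F$.

**Lemma 3** *Algorithm 1 returns a routing with load at most $u$ and discards at most $|N|$ commodities.*

*Proof* Throughout, $r$ and the load of $F$ add up to $u$, and $K$ is feasible for $u$. By Lemma 1(iii), the commodity $i$ in step 2 exists. The loop ends because $F$ shrinks, and step 3 is then possible by Theorem 1. The deficiency starts at no more than $|N|$. By Lemma 1(i) and (ii), it never grows, and it drops with every discarded commodity. □

**Lemma 4** *In either sequence, $\mathbb E|J_\tau|\le2h|N_\tau|$ for every ordinary time $\tau$.*

*Proof* Follow parents from $\tau$ back to time 0 or to a time of level $h$. The snapshot there does not depend on the labels. From it, $R^c_\tau$ is obtained by a chain of runs of Algorithm 1 with pairwise distinct keys. No other runs influence $R^c_\tau$ or $J_\tau$, so we may analyze this chain on its own. Since the update sequence is fixed, the chain is a deterministic procedure that accesses the labels only through queries of the form "does the label of $i$ equal $\kappa$?".

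The last run makes one query for each member of $J_\tau$. Consider such a query, say about commodity $i$, and condition on the answers to all earlier queries of the chain. A discarded commodity does not reappear along the chain, because each run adds only commodities that arrived after its parent time. Hence all earlier queries about $i$ were answered negatively. They also concerned other keys, since no run queries a commodity twice.

Each answer restricts a single label, and the labels are independent. The label of $i$ is therefore conditionally uniform on a set of at most $2h$ values that contains the current key. So $i$ is discarded with conditional probability at least $1/(2h)$.

Summing over the queries, the last run discards at least $\mathbb E|J_\tau|/(2h)$ commodities in expectation. By Lemma 3, it never discards more than $|N_\tau|$. □

*Proof of Theorem 3* Commodity $i$ can be discarded only from sequence $c_i$. As long as it is present, it therefore occurs in every snapshot of the other sequence. From arrival $\tau$ until the next arrival, we route $i$ along its path in $R_\tau^{3-c_i}$. Both snapshots have load at most $u$, so $y\le2u$.

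A commodity rerouted at time $\tau$ lies in the set $C_\tau$ of one of the two sequences. By Lemmas 2 and 4, and since $2^h\ge k$, the expected number of reroutings during $T$ arrivals is at most

$$2\bigl(2(1+2h)hT+T\bigr)=O(T\log^2k).\qquad\square$$

**Proposition 1** *For unit demands and unit capacities, every algorithm that always keeps $y_a<2u_a$ on all arcs has migration factor $\Omega(k)$ on some instance.*

*Proof* Take nodes $v_0,\dots,v_{k-1}$ with arcs $(s,v_j)$, and nodes $t_1,\dots,t_{k-1}$ with arcs $(v_{j-1},t_j)$ and $(v_j,t_j)$. One commodity arrives at each $t_j$ and stays. Then further commodities arrive and depart one at a time, alternately at $v_0$ and at $v_{k-1}$. All paths must be arc-disjoint. In the first case every $t_j$ must be served through $v_j$, and in the second case through $v_{j-1}$. Each alternation thus costs $k-1$ reroutings. □

The promise of feasibility can be replaced by a comparison with the optimum. For $u>0$, the *congestion* of a routing is $\max_ay_a/u_a$. Let $\lambda_\tau$ be the largest of the optimal congestions of $S_1,\dots,S_\tau$. Without departures, this is the current optimum.

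**Corollary 1** *For unit demands, positive capacities, and at most $k$ commodities at a time, a routing of congestion at most $2\lambda_\tau$ can be maintained with expected migration factor $O(\log^2k)$ against an oblivious adversary.*

*Proof* At time $\tau$, use the capacities $\lfloor\lambda_\tau u\rfloor$. The set $S_\tau$ is feasible for them. They never decrease, so the parent snapshot respects them too. They do not depend on the labels, and the proof of Theorem 3 applies unchanged. □

## 5 Maintaining a routing of arbitrary demands

### 5.1 A deterministic algorithm

Instead of discarding paths, we now widen old paths slightly. A commodity is touched only when the allowance for widening its path is used up.

Set $h:=\lceil2\log k\rceil$ and $\mu:=\lceil2h/\varepsilon\rceil$. Assume for the moment that $u$ is integral and that all demands are multiples of $\mu$.

> **Algorithm 2**
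>
> **Input:** routing $(P_i)_{i\in F}$ with load $y$; new commodities $N$ such that $F\cup N$ is feasible for $u$.
>
> 1. Set $K:=N$, $r:=\max(u-y,0)$, and $b_i:=0$ for $i\in F$.
> 2. While $\operatorname{def}(K,r)>0$:
>    - let $i$ be the first commodity in $F$ whose path visits the core of $(K,r)$;
>    - set $r:=r+\chi^{P_i}$ and $b_i:=b_i+1$;
>    - if $b_i=d_i/\mu$, move $i$ from $F$ to $K$ and set $r:=r+d_i\chi^{P_i}$.
> 3. Route $K$ with load at most $r+d_{\max}$. Return this routing together with $(P_i)_{i\in F}$.

**Lemma 5** *Algorithm 2 stops after at most $d(N)$ iterations. The set $J$ of commodities moved to $K$ satisfies $d(J)\le\mu\,d(N)$, and the returned routing has load at most $(1+1/\mu)\max(u,y)+d_{\max}$.*

*Proof* Throughout, $r$ and the current load of $F$ add up to

$$\max(u,y)+\sum_ib_i\chi^{P_i},$$

where the sum ranges over all old commodities. As $0\le b_i\le d_i/\mu$, this vector lies between $u$ and $\max(u,y)+y/\mu$. The lower bound and Lemma 1(iii) show that $i$ exists in step 2. By Lemma 1(i) and (ii), each iteration lowers the deficiency by at least 1. The number of iterations is therefore $\sum_ib_i\le d(N)$, and each $i\in J$ contributes $d_i/\mu$ to this sum. Step 3 is possible by Theorem 1, and the upper bound gives the claimed load. □

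*Proof of Theorem 4* Round every demand down to a multiple of $d_{\max}/k$. This preserves feasibility, and the true load of any routing exceeds its rounded load by at most $d_{\max}$. Commodities rounded to zero receive an arbitrary permanent path and are not counted as arrivals. Every other demand loses a factor of at most 2, so it suffices to bound the migration factor for the rounded demands.

Scale so that $d_{\max}=k\mu$. The demands are now multiples of $\mu$ between $\mu$ and $k\mu$. Rounding $u$ up to integers adds less than $d_{\max}$.

We maintain one sequence of snapshots, with Algorithm 2 as the insertion procedure, and always use the latest snapshot. No commodity is discarded, and each run has at most $k^2\mu$ iterations. By Theorem 1, Lemma 5, and induction, a snapshot that is $\ell$ insertions away from $R_0$ or from a routing computed from scratch has load at most

$$(1+1/\mu)^\ell\bigl(u+(\ell+1)d_{\max}\bigr).$$

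We have $\ell\le h$ and $(1+1/\mu)^h\le e^{\varepsilon/2}\le1+\varepsilon$. For the original data, the load is thus at most $(1+\varepsilon)u+(2h+5)d_{\max}$.

All rounded demands are at least $d_{\max}/k$, and $2^h\ge k^2$. The last term in Lemma 2 is therefore at most $\Delta_T$. By Lemmas 2 and 5, the total rerouted demand is at most $(2(1+\mu)h+1)\Delta_T=O(\varepsilon^{-1}\log^2k)\,\Delta_T$. □

### 5.2 Reducing the additive term

*Proof of Theorem 5(a)* Let $p:=\lceil\log\log k\rceil$. Commodities with $d_i\le2^{-p}d_{\max}$ are handled by Theorem 4 with $\varepsilon=1$. As $2^{-p}\le1/\log k$, their load is at most $2u+O(d_{\max})$.

The remaining commodities form $p$ classes with demands in $(\gamma/2,\gamma]$, where $\gamma=2^{-j}d_{\max}$ and $j=0,\dots,p-1$. If all demands of one class are replaced by 1, then by (1) the class is always feasible for $\lceil2u/\gamma\rceil$. We apply Theorem 3 to it separately. Its true load is at most $2\gamma\lceil2u/\gamma\rceil\le4u+2\gamma$. Its expected migration factor is $O(\log^2k)$, since its demands differ by less than a factor 2. The total load is at most $(4p+2)u+O(d_{\max})$. □

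*Proof of Theorem 5(b)* Scale so that $d_{\max}=1$, and let $z_0=s,z_1,\dots,z_L$ be the given walk. The *position* of commodity $i$ is the least $\ell$ with $z_\ell=t_i$.

We partition the commodities present into groups $G_0,\dots,G_q$ with *anchors* $0=a_0\le a_1\le\dots\le a_q$. The positions in $G_j$ lie in $[a_j,a_{j+1}]$, where $a_{q+1}:=L$. Every group has demand at most 5 and, unless it is the only group, at least 1. Initially there is one empty group. An arriving commodity joins the last group whose anchor does not exceed its position. After an update, two rules, applied in this order, restore the bounds.

- *Merge.* A group with demand below 1 is united with a neighbouring group, if there is one. The union keeps the earlier anchor and has demand in $[1,6)$.
- *Split.* A group with demand in $(5,6]$ is sorted by position and cut after its shortest initial segment of demand at least 2. The first part has demand below 3, and the second has demand in $(2,4]$. The anchor of the second part is the position of its first member.

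With each anchor $a_j$, $j\ge1$, we associate an auxiliary unit commodity with destination $z_{a_j}$. Splits are arrivals and merges are departures of auxiliary commodities. At most $k$ of them are present at a time, and their update sequence involves no randomness.

The auxiliary commodities are feasible for $\lceil u\rceil+1$. To see this, decompose a feasible flow for the true commodities by groups. For $j\ge1$, divide the flow of $G_{j-1}$ by $d(G_{j-1})\ge1$ and forward it along the walk to $z_{a_j}$. The segments of the walk between consecutive anchors are arc-disjoint, so forwarding adds at most 1 to each arc.

We route the auxiliary commodities by Theorem 3. A member of $G_j$ follows the path of its anchor, which is empty for $j=0$, and then the walk from $a_j$ to its own position. Cycles are removed by a fixed rule. The load is at most

$$5\cdot2(\lceil u\rceil+1)+5\le10u+25.$$

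To count splits and merges, let $\Delta$ be the demand that has arrived so far, and consider $\Phi:=\sum_j\max(d(G_j)-3,0)$. The arrival of $i$ raises $\Phi$ by at most $d_i$, and a departure does not raise it. A merge raises it by at most 1, while a split lowers it by at least 2. There are never more merges than splits, so there are at most $\Delta$ of each.

A commodity changes its path only if its group is split or merged, or if the auxiliary commodity of its group is rerouted. Each such event affects demand at most 6. By Theorem 3, the expected number of events is $O(\Delta\log^2k)$. □

## 6 Conclusion

For arbitrary demands in general digraphs, our result falls short of a constant factor. The term $\log\log k$ arises because each of the large size classes receives its own copy of the capacities. We expect that this can be avoided.

**Conjecture 1** In every digraph, a routing with load $O(u+d_{\max})$ can be maintained with a migration factor polylogarithmic in $k$.

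The proof of Lemma 4 needs updates that do not depend on the labels. We do not know whether load $O(u)$ and polylogarithmically many reroutings can be achieved deterministically, even for unit demands and unit capacities.

Morell and Skutella [12] also conjecture a polynomial bound for their *lower* bound preserving augmentation steps. The construction in Sect. 2 forces a rerouted commodity onto a prescribed path through every earlier gadget. A lower bound preserving step may choose its new path freely, so the construction does not carry over, and we leave this conjecture open.
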